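\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hY}{\hat Y}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}

\title{\bf On Multilabel Prediction with Dependent Labels and Partial Feedback: The Minimax Exponent is 4/5}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online multilabel prediction when the labels are dependent, the loss does not decompose over labels, and only the displayed labels receive feedback. Covariates are adversarial, and labels follow a pairwise conditional random field with $m$ potentials, each linear in $d$ features and bounded by $R$. Two display slots suffice to learn any bounded loss with regret $\tilde O((m^3R^2d)^{1/5}\,T^{4/5})$. Our main result is that the exponents of $T$, $d$ and $R$ are optimal for the F-measure, the 0/1 loss and average precision, even if a $1/\mathrm{polylog}$ fraction of all labels can be displayed. By comparison, independent labels allow $T^{2/3}$ and full information allows $T^{1/2}$. The same construction shows that the minimax rate for learning an Ising model from $n$ samples changes from $\sqrt{m/n}$ to $\sqrt{mR}\,n^{-1/4}$, up to logarithms, once any constant fraction of the entries is missing at random.
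\end{abstract}

\section{Introduction}
Consider a service that suggests tags for photographs. Given a picture, it shows a few tags from a large vocabulary, and the user ticks those that apply. The service never learns which of the other tags would have been ticked. Yet it is judged by measures, such as the F-measure or average precision, that depend on how many correct tags there were in all. The tags are also far from independent: ``beach'' makes ``sea'' likely and ``snow'' unlikely. The best suggestion therefore depends on the joint law of many labels that are never seen together.

A natural response is to model the dependence. If labels interact in pairs, then the pairwise frequencies determine the joint law, and each pairwise frequency can be measured with two slots. Learning is thus possible in principle. This paper determines how fast it can be.

We use the protocol of Gentile and Orabona \cite{go}. In round $t$ the algorithm sees an instance $x_t$ and displays a list $\hY_t$ of at most $S$ labels out of $[K]=\{1,\dots,K\}$. A set $Y_t$ of relevant labels is then drawn, and only $Y_t\cap\hY_t$ is revealed.

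\subsection{Related work}
Gentile and Orabona \cite{go} prove $T^{1/2}\log T$ regret for a cost-sensitive Hamming loss under generalized linear marginals. They prove the same for a pairwise ranking loss when the labels are also conditionally independent. They close by proposing to model label correlations explicitly, in order to handle the F-measure, the 0/1 loss and average precision. This is the problem we address. Our label model is the pairwise conditional random field, introduced to multilabel learning in \cite{gm}. The role of dependence under full information is studied in \cite{dwch11,dwch12}.

In the logistic case the bounds of \cite{go} grow exponentially with the range $R$ of the margins. For logistic bandits, such factors can be removed from the leading term without changing the power of $T$ \cite{facf}. Our results show that this fails for dependent labels.

Since the loss is not observed, the problem is one of partial monitoring. A fixed finite game has regret exponent $0$, $1/2$, $2/3$ or $1$ \cite{bfprs}, with constants that depend on the game. Other exponents occur in specially designed games with infinitely many outcomes \cite{lat}. In ranking with feedback on the top of the list, unnormalized measures have exponent $1/2$ or $2/3$, while average precision has linear regret under top-1 feedback and arbitrary relevance vectors \cite{ct,zt}. Set prediction under a different kind of feedback is considered in \cite{cmms}.

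From $n$ complete samples, an Ising model with $m$ parameters can be learned in total variation at the optimal rate $\sqrt{m/n}$, however large its parameters are \cite{dmr}. With missing entries, the algorithm of \cite{gkk} recovers the parameters from a number of samples exponential in the width of the model. Total variation is also bounded by the \emph{square root} of the error in the marginals, through an identity used in \cite{sw,ddk}. Bluhm et al.\ \cite{bceor} use this to learn Gibbs states to accuracy $\epsilon$ from order $\epsilon^{-4}$ samples. Straszak and Vishnoi \cite{sv} prove a similar bound under a different, polyhedral hypothesis, and ask whether the square root is needed there. We show that it is needed for Ising models with bounded parameters. We know of no earlier lower bound of order $\epsilon^{-4}$ for them. Computing the parameters from the marginals is known to be hard \cite{bgs,mon}.

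Our construction uses ideas from cryptography and approximation theory. These are private circuits and zero-knowledge PCPs \cite{isw,kpt}, Chaum's protocol for private sums \cite{chaum}, the reduction of noisy leakage to probing \cite{ddf}, and dual polynomials for the OR function \cite{spalek,bivw}.

\subsection{Our results}
We first show that every bounded loss can be learned with two slots, with regret $T^{4/5}$ times a polynomial in the size of the model (Theorem~\ref{t:upper}). This combines known tools, and the exponent may look like an artifact of the proof.

Our main result is that it is the true exponent (Theorem~\ref{t:lower}). For each of the three losses named in \cite{go}, the minimax regret is
\[
\min\{T,\ (dR^2)^{1/5}\,T^{4/5}\}
\]
up to logarithms and powers of $K$, provided $K/S$ and $R$ are at least polylogarithmic. Independent labels allow $T^{2/3}$, so the loss in the exponent is caused by dependence. The proof builds two Ising models at total variation distance $\tau$ whose partial observations are at Hellinger distance only about $\tau^2/R$.

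Three further results complete the picture. Our algorithm is inefficient, and this is unavoidable unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{t:hard}). For the ranking loss of \cite{go}, dependence leaves the exponent at $1/2$ (Theorem~\ref{t:rank}). Finally, we determine the minimax rate for learning Ising models with missing entries, up to logarithms, in the sample size, the number of potentials and their magnitude (Theorem~\ref{t:missing}).

\subsection{Structure of the paper}
Section~\ref{s:model} defines the label model and the losses. Section~\ref{s:alg} gives the algorithm, its regret bound and the lower bounds. Sections~\ref{s:rank} and~\ref{s:missing} treat ranking and missing data. The proofs of the theorems are in Section~\ref{s:tech}, and Section~\ref{s:concl} lists open questions.

\section{Model and preliminaries}\label{s:model}
We identify $Y\subseteq[K]$ with its indicator $y\in\{0,1\}^K$ and write $y_C=\prod_{i\in C}y_i$. A \emph{graph} is a family $\cC$ of $m$ subsets of $[K]$, made of all singletons and some pairs. The \emph{field}, or Ising model, with potentials $\theta\in\mathbb{R}^{\cC}$ is
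\[
P_\theta(y)\ \propto\ \exp\Big(\sum_{C\in\cC}\theta_C\,y_C\Big),
\qquad\text{with means}\quad \mu_C(\theta)=\E_{P_\theta}[y_C].
\]
The graph is known. Unit vectors $x_t\in\mathbb{R}^d$ are chosen by an adaptive adversary. Given the past, $x_t$ and $\hY_t$, the set $Y_t$ has law $P_t=P_{\theta_t}$, where
\[
\theta_{t,C}=u_C^\top x_t\in[-R,R]
\]
for unknown vectors $u_C$ of norm at most $U$. We assume $R\ge1$. A graph without pairs gives the logistic model of \cite{go} with independent labels.

A \emph{list} is a sequence $A=(A_1,A_2,\dots)$ of at most $S$ distinct labels, where $2\le S\le K$. Except in Section~\ref{s:rank}, the loss $\ell(Y,A)$ lies in $[0,1]$. The \emph{three standard losses} are one minus the scores
\[
\mathbf 1\{A=Y\},\qquad
\frac{2\,|A\cap Y|}{|A|+|Y|},\qquad
\frac1{|Y|}\sum_{j:\,A_j\in Y}\frac{|Y\cap\{A_1,\dots,A_j\}|}{j}.
\]
These are subset accuracy (giving the 0/1 loss), the F-measure, and average precision. The first two ignore the order of $A$. Any convention in $[0,1]$ may be used when a denominator vanishes. The regret is measured against the Bayes optimal list:
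\[
R_T=\sum_{t=1}^T\Big(\E_{Y\sim P_t}\,\ell(Y,\hY_t)-\min_A\ \E_{Y\sim P_t}\,\ell(Y,A)\Big).
\]

We write $\TV$ for total variation and $H^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, so that $\TV\le H$. We write $H_A$ for this distance between the marginals on the coordinates in $A$. The symbol $\poly(\cdot)$ denotes a fixed polynomial, which may change from line to line.

The following known inequality (see \cite{sw,ddk,bceor}) explains why two slots are enough.

\begin{lemma}\label{l:stab}
For all $\theta,\theta'\in[-R,R]^{\cC}$,
\begin{equation}\label{e:stab}
4\,\TV(P_\theta,P_{\theta'})^2\le\langle\theta-\theta',\mu(\theta)-\mu(\theta')\rangle\le2R\,\|\mu(\theta)-\mu(\theta')\|_1 .
\end{equation}
Hence $\TV(P_\theta,P_{\theta'})^4\le\frac14\,mR^2\sum_{C\in\cC}H_C^2(P_\theta,P_{\theta'})$.
\end{lemma}
\begin{proof}
The inner product equals $\KL(P_\theta\|P_{\theta'})+\KL(P_{\theta'}\|P_\theta)$, because the normalizing constants cancel. Pinsker's inequality gives (\ref{e:stab}). For the last claim use $|\mu_C(\theta)-\mu_C(\theta')|\le H_C$ and Cauchy--Schwarz.
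\end{proof}

\section{Algorithm and regret bounds}\label{s:alg}
The algorithm in Figure~\ref{f:alg} keeps a tempered posterior \cite{zhang} over a finite set of models. It usually acts on a model drawn from this posterior, and occasionally displays a random member of $\cC$. Set
\[
\cE=2md\,\ln(1+2mUT)+2 .
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.92\textwidth}\small
{\bf Parameters:} loss $\ell$, graph $\cC$, bounds $R$ and $U$, horizon $T$, exploration rate $\gamma$.\\
{\bf Initialization:} Fix a $\frac1{mT}$-net of the ball of radius $U$ in $\mathbb{R}^d$, of size at most $(1+2mUT)^d$. Let $\cN$ be the set of tuples $w=(w_C)_{C\in\cC}$ of net points, and let $q_1$ be uniform on $\cN$.\\[1mm]
{\bf For} $t=1,\dots,T$:
\begin{enumerate}
\item Receive $x_t$. For $w\in\cN$, let $P_{w,t}$ be the field with potentials $w_C^\top x_t$ clipped to $[-R,R]$.
\item With probability $\gamma$, display a uniformly random $\hY_t\in\cC$. Otherwise draw $w\sim q_t$ and display a list $\hY_t$ of least expected loss under $P_{w,t}$.
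\item Receive $O_t=Y_t\cap\hY_t$.
\item Set $q_{t+1}(w)\propto q_t(w)\,\sqrt{P_{w,t}(Y\cap\hY_t=O_t)}$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm for dependent labels and an arbitrary loss.}\label{f:alg}
\end{figure}

\begin{theorem}\label{t:upper}
For every loss with values in $[0,1]$ and every $S\ge2$, the algorithm in Figure~\ref{f:alg} with $\gamma=\min\{1,(m^2R^2\cE/T)^{1/5}\}$ satisfies
\[
\E R_T\le3\,(m^2R^2\cE)^{1/5}\,T^{4/5}=\tilde O\big((m^3R^2d)^{1/5}\,T^{4/5}\big).
\]
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{t:lower}
There is a universal constant $c$ with the following property. Let $\ell$ be one of the three standard losses, let $T\ge\max\{d,2\}$, and put $L=\log_2(KRT)$. Suppose $2\le S\le K/L^c$ and $R\ge L^c$. Then for every algorithm there is a model on the complete graph, with $U=R\sqrt d$, such that
\[
\E R_T\ \ge\ L^{-c}\,\min\big\{T,\ (dR^2)^{1/5}\,T^{4/5}\big\}.
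\]
This holds even if the instances are fixed in advance, and the pair potentials are constant in time and known to the algorithm.
\end{theorem}

Taking $d=1$ and $K=R=\lceil(\log_2T)^{2c}\rceil$ shows that no algorithm has regret $\poly(K,R,U,d)\,T^{\alpha}$ with $\alpha<4/5$. Notice also that in Theorem~\ref{t:lower} the only unknowns are $K$ vectors, one per label, exactly as in \cite{go}.

\begin{remark}\label{r:easy}
The exponent $4/5$ needs partial feedback, a limit on the slots, and cycles in the graph. Removing any one of them improves the proof of Theorem~\ref{t:upper}.
\begin{enumerate}
\item If all of $Y_t$ is revealed and used in the update, then $\gamma=0$ gives $\E R_T\le2\sqrt{\cE T}$.
\item If $S=K$, exploring by displaying all labels gives $\gamma T+2\sqrt{\cE T/\gamma}$, which is $O(\cE^{1/3}T^{2/3})$ for the best $\gamma$.
\item If the graph is a forest, as for independent labels or a label hierarchy, coupling two fields from the roots down gives $\TV\le2\sum_CH_C$. The regret is then at most $\gamma T+4m\sqrt{\cE T/\gamma}$, which is $O((m^2\cE)^{1/3}T^{2/3})$ for the best $\gamma$.
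\end{enumerate}
\end{remark}

\begin{remark}
Some condition tying the size of the model to $\log T$ is necessary in Theorem~\ref{t:lower}. For fixed $K$ and $R$, the log-partition function is strongly convex on $[-R,R]^{\cC}$. The first inequality in (\ref{e:stab}) then bounds $\TV$ by a multiple of $\sum_CH_C$, and the regret is at most $B(K,R)\,\cE^{1/3}T^{2/3}$ for some function $B$. For $S=2$, Theorem~\ref{t:lower} forces $B(K,R)\ge\exp(\min\{K,R\}^{\Omega(1)})$. One must accept either such a constant or the exponent $4/5$.
\end{remark}

The set $\cN$ is exponentially large. No efficient algorithm can replace it, even at a worse rate.

\begin{theorem}\label{t:hard}
Fix $\epsilon\in(0,1)$ and one of the three standard losses. Consider the problem without covariates ($d=1$, $x_t=1$, $U=R$) on the complete graph, with $S=\lceil K^{1-\epsilon}\rceil$. If a randomized algorithm runs in time $\poly(K,R,T)$ and has $\E R_T\le\poly(K,R)\,T^{1-\epsilon}$, then $\mathrm{NP}=\mathrm{RP}$.
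\end{theorem}

For the first two losses, this hardness is due to the feedback. With full information and no covariates, the empirically best set has regret $\tilde O(\sqrt{KT})$. It can be found in polynomial time, by counting for the 0/1 loss and by \cite{dwch11} for the F-measure.

\section{On ranking with dependent labels}\label{s:rank}
For a list without ties, the partial ranking loss of \cite{go} is
\[
\ell_{p\text{-}rank}(Y,A)=\sum_{j<j'}(1-y_{A_j})\,y_{A_{j'}}+S\,|Y\setminus A| .
\]
Its Bayes optimal list depends on correlations, which is why \cite{go} assume independence. However, the loss has the form
\begin{equation}\label{e:local}
\ell(Y,A)=\ell_0(Y)+\ell_1(A)+\sum_{C\subseteq A,\ 1\le|C|\le2}b_C(A)\,y_C,\qquad\sum_C|b_C(A)|\le W,
\end{equation}
with $\ell_0(Y)=S|Y|$ and $W=2S^2$. Undisplayed labels enter only through $\ell_0$, which cancels in the regret. For such losses dependence does not affect the exponent.

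We replace Step 2 in Figure~\ref{f:alg} by log-barrier exploration \cite{al,fgmz}. Let $\bar\ell(A)$ be the mean of $\ell-\ell_0$ under $\sum_wq_t(w)P_{w,t}$. For a distribution $p$ over lists, let $p_C$ be the probability that the list contains $C$. Draw $\hY_t$ from a minimizer of
\begin{equation}\label{e:barrier}
\E_{A\sim p}\,\bar\ell(A)-\sigma\sum_{C\subseteq[K],\ 1\le|C|\le2}\ln p_C,\qquad\text{where }\ \sigma=\frac WK\sqrt{\cE/T}.
\end{equation}

\begin{theorem}\label{t:rank}
For every loss of the form (\ref{e:local}), this algorithm satisfies $\E R_T\le2WK\sqrt{\cE T}$.
\end{theorem}

\section{On estimation with missing labels}\label{s:missing}
The obstacle behind Theorem~\ref{t:lower} is present even when almost all labels are seen. Fix $\delta\in(0,1)$. We receive $n$ independent samples from $P_\theta$, where $\|\theta\|_\infty\le R$, and each entry of each sample is erased independently with probability $\delta$. The erased positions are known. Let $\mathcal R_n(\cC,R)$ be the minimax expected total variation error for estimating $P_\theta$.

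\begin{theorem}\label{t:missing}
For every graph with $m$ potentials,
\[
\mathcal R_n(\cC,R)\le(1-\delta)^{-1/2}\sqrt{mR}\;n^{-1/4}.
\]
Conversely, there is $c=c(\delta)$ such that the following holds with $L=\log_2(mRn)$. If $m\ge4$ and $m,R\ge L^c$, then some graph with at most $m$ potentials has
\[
\mathcal R_n(\cC,R)\ge L^{-c}\min\big\{1,\ \sqrt{mR}\;n^{-1/4}\big\}.
\]
\end{theorem}

The upper bound is the argument of \cite{bceor}; the lower bound is the new part. Comparing with the rate $\sqrt{m/n}$ of \cite{dmr}, we see that $n$ samples with one percent of their entries erased can be worth only about $\sqrt n/R$ complete samples. Taking $R=\sqrt n$ shows that, with no bound on the potentials, accuracy $1/m$ needs $\exp(m^{\Omega(1)})$ incomplete samples, although $O(m^3)$ complete ones suffice.

\section{Technical details}\label{s:tech}
The upper bounds rest on one estimation lemma. The argument is standard \cite{zhang}, and so is its use for decision making \cite{fkqr}.

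\begin{lemma}\label{l:est}
Whatever rule is used in Step 2 of Figure~\ref{f:alg},
$\ \E\sum_{t=1}^T\sum_wq_t(w)\,H^2_{\hY_t}(P_{w,t},P_t)\le\cE$.
\end{lemma}
\begin{proof}
Let $r_t(w)$ be the ratio of the probabilities of $O_t$ under $P_{w,t}$ and under $P_t$, and let $Z_t=\sum_wq_t(w)\sqrt{r_t(w)}$. Some $w^*\in\cN$ has clipped potentials within $\ell_1$ distance $1/T$ of $\theta_t$ in every round, so $r_t(w^*)\ge e^{-2/T}$. By telescoping,
\[
\prod_tZ_t=\sum_wq_1(w)\prod_t\sqrt{r_t(w)}\ge\frac1{e\,|\cN|}.
\]
Given the past, $x_t$ and $\hY_t$, the mean of $1-Z_t$ is $\frac12\sum_wq_t(w)H^2_{\hY_t}(P_{w,t},P_t)$. Now use $1-Z_t\le-\ln Z_t$ and sum over $t$.
\end{proof}

The idea of the lower bounds is as follows. We write a secret bit as a sum of random integers of magnitude about $M$, and let the binary digits of the summands be labels. An observer who misses one summand learns about the bit only at Hellinger scale $1/M$. Yet the bit is a \emph{linear} function of the labels, so potentials of size about $\tau M$ bias it by $\tau$. With $M\approx R/\tau$, this moves the joint law by $\tau$ and the observations by $\tau^2/R$.

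Two difficulties remain. Pairwise interactions must force the sum to be a bit without revealing it. The bit must also matter to a standard loss, and we achieve this by letting it control the probability that none of these labels is relevant.

We first work with hard constraints. A \emph{penalty} is a multilinear polynomial $V$ of degree at most two, with integer coefficients, that is nonnegative on the Boolean cube. Its \emph{size} $\|V\|$ is the sum of the absolute values of its coefficients. The \emph{constrained field} $(V,h)$ is the distribution proportional to $e^{h\cdot z}\,\mathbf 1\{V(z)=0\}$.

Adding penalties intersects their zero sets. An integer linear equation is enforced by its square. The equation $p=ss'$ between bits is enforced by $ss'-2p(s+s')+3p$, as in \cite{ros}. Finally, if $a$ is a new bit and $|z|$ is the number of ones in $z$, then
\[
V^{[a]}=V(z)+(1-a)\big((V(0)+1)\,|z|-V(0)\big)
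\]
is a penalty. It imposes $V(z)=0$ when $a=1$, and $z=0$ when $a=0$.

The next lemma is a form of private circuit \cite{isw,kpt} that also preserves the number of solutions.

\begin{lemma}\label{l:mask}
Let $\Phi(\xi,\omega)$ be a Boolean circuit with $s$ inputs and gates, and let $k\ge1$. There are a penalty $V(\xi,\chi)$, whose size and number of variables are $\poly(s,k)$, and an integer $1\le Z_\Phi\le2^{\poly(s,k)}$, such that:
\begin{enumerate}
\item[i.] For each $\xi$, the number of $\chi$ with $V(\xi,\chi)=0$ is $Z_\Phi$ times the number of $\omega$ with $\Phi(\xi,\omega)=1$.
\item[ii.] Among the $\xi$ that have solutions, let $\chi$ be a uniform solution. For every set $I$ of at most $k$ coordinates of $(\xi,\chi)$, the law of those coordinates depends on $\xi$ only through a fixed set of at most $2|I|$ of its coordinates.
\end{enumerate}
A uniform solution can be sampled in polynomial time from $\xi$ and a uniform accepted $\omega$.
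\end{lemma}
\begin{proof}
Write $\Phi$ with NAND gates, and call the coordinates of $\omega$ and the gate outputs \emph{wires}. Acceptance is a system of equations over $\mathbb F_2$: one equation $v+v'v''+1=0$ per gate, and $v+1=0$ for the output. Replace each wire by a sum of $2k+1$ new bits, its \emph{shares}. Each equation becomes $f_1+\dots+f_q=0$, where each $f_j$ is a product of at most two shares or coordinates of $\xi$.

We check each equation by Chaum's protocol \cite{chaum}. Introduce a bit $e_{jl}$ for every edge of the complete graph on $[q]$. For every vertex $j$ introduce a bit $p_j$ and a binary number $n_j$ with $\lceil\log_2q\rceil$ digits. Impose, over the integers,
\[
p_j=f_j,\qquad p_j+\sum_{l\ne j}e_{jl}=2n_j .
\]
Let $V$ be the sum of the corresponding penalties. The variables $p_j$ and $n_j$ are determined by the others, and the constraint at $j$ prescribes the parity of its degree. In a connected graph, edge sets with prescribed degree parities exist exactly when the parities sum to zero, and their number then depends only on the graph. Every accepted $\omega$ also has the same number of sharings. This proves (i), and sampling reduces to linear algebra over $\mathbb F_2$.

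For (ii), mark vertex $j$ if $I$ contains $p_j$ or a digit of $n_j$, and mark one endpoint of each edge in $I$. Let $J$ consist of the shares and coordinates of $\xi$ that lie in $I$ or occur in $f_j$ for a marked $j$. Then $|J|\le2|I|$.

Condition on $\xi$ and all shares. The graphs of different equations are then independent. In one graph, assign the edges that meet marked vertices in any way that satisfies the marked constraints. The residual parities at the unmarked vertices sum to zero, and these vertices form a complete graph. So every such assignment has the same number of completions. The edges at marked vertices are therefore uniform subject to the marked constraints alone, and the conditional law of the coordinates in $I$ depends only on the variables in $J$.

Finally, $J$ contains at most $2k$ shares of any wire. Given $\xi$ and $\omega$, the shares in $J$ are thus independent uniform bits. Only the coordinates of $\xi$ in $J$ remain.
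\end{proof}

The following lemma is the core of the paper.

\begin{lemma}\label{l:core}
Let $k\ge2$ and $2\le M\le2^{k/2}$ be integers. There are distributions $Q_0,Q_1$ with disjoint supports in $\{0,1\}^r$, where $r=r(k)\le\poly(k)$, such that:
\begin{enumerate}
\item[i.] For $0<\lambda<1$, the mixture $Q_\lambda=(1-\lambda)Q_0+\lambda Q_1$ is a constrained field $(V,h_\lambda)$. The penalty does not depend on $\lambda$, and
\[
\|V\|\le\poly(k),\qquad\|h_\lambda\|_\infty\le\poly(k)\,\big(1+M\,\big|\ln\tfrac\lambda{1-\lambda}\big|\big).
\]
\item[ii.] $H_I^2(Q_0,Q_1)\le2k/M^2$ whenever $|I|\le k$.
\item[iii.] $Q_0(0)\ge1/(2\sqrt k)$, and every nonzero point of either support has at least $100k$ ones.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The base distribution.} We start from a distribution on square Hamming weights, in the manner of \cite{spalek}. Let $D=3k+1$ and $J=\mathrm{Bin}(2D,\frac12)-D$. Given $J$, let $a\in\{0,1\}^{D^2}$ be uniform among vectors with $J^2$ ones. Call its law $\pi$, and let $b(a)=|a|\bmod2=J\bmod2$.

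The conditional mean given $J$ of a product of $s\le3k$ distinct bits of $a$ is $\prod_{l<s}\frac{J^2-l}{D^2-l}$, a polynomial in $J$ of degree less than $2D$. Every such polynomial $f$ has $\E[(-1)^Jf(J)]=0$, since its $2D$-th finite difference vanishes. Hence $b(a)$ is a fair bit, and
\begin{equation}\label{e:indep}
\text{any $3k$ bits of $a$ are jointly independent of $b(a)$.}
\end{equation}
Moreover $\pi(0)=\binom{2D}D4^{-D}\ge1/(2\sqrt D)$. With $Z=(D^2)!\binom{2D}D$, the number $Z\pi(a)/\pi(0)$ is an integer that depends only on $|a|$.

\emph{The circuits.} The \emph{leader} of a nonzero vector is the position of its first one. For $i\in[D^2]$ and $\alpha\in\{0,1\}^{D^2}$ define
\[
\big(v_i(\alpha),\,G_i(\alpha)\big)=
\begin{cases}
\big(b(\alpha),\ Z\pi(\alpha)/\pi(0)\big)&\text{if $i$ is the leader of $\alpha$,}\\
(0,\ Z)&\text{otherwise.}
\end{cases}
\]
We define a circuit $\Phi_i(\xi,\omega)$. The input $\xi$ consists of $\alpha$, of \emph{summands} $X_0,\dots,X_{2k}$ with $\lceil\log_2(5kM)\rceil$ binary digits each, and of $100k$ padding bits. The input $\omega$ consists of nonnegative integers $\omega_0$ and $\omega_j,\omega_j'$ for $1\le j\le2k$. The circuit accepts when all padding bits are one, $\omega_0<G_i(\alpha)$, and
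\[
\omega_j,\omega'_j<M\ \text{ and }\ X_j=\omega_j+\omega_j'\quad(1\le j\le2k),\qquad\sum_{j=0}^{2k}X_j=4kM+v_i(\alpha).
\]
It has size $\poly(k)$, since $G_i$ is read from a table indexed by $|\alpha|$.

Let $V_i$ be the penalty that Lemma~\ref{l:mask} assigns to $\Phi_i$, on its own set of variables, which we call \emph{unit} $i$. The vector $z$ consists of $a$ and all the units. Let $V$ be the sum of the penalties $V_i^{[a_i]}$ and of penalties imposing $\alpha_l=a_ia_l$ in unit $i$, for all $i$ and $l$. Thus unit $i$ is zero if $a_i=0$, and holds an accepting computation with $\alpha=a$ if $a_i=1$. We append bits constrained to be zero so that $r$ depends only on $k$.

\emph{Proof of (i) and (iii).} Given $a$ with $a_i=1$, unit $i$ has $Z_{\Phi_i}M^{4k}G_i(a)$ solutions. Give $a_i$ the potential $-\ln(Z_{\Phi_i}M^{4k}Z)$, which is $\poly(k)$ in absolute value, and give all other bits potential zero. The solutions extending $a$ then have total weight $\pi(a)/\pi(0)$, including when $a=0$.

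In this constrained field $a$ has law $\pi$, and the units are independent given $a$. In a unit with $a_i=1$, the summands $X_1,\dots,X_{2k}$ are independent, and each is a sum of two uniform elements of $\{0,\dots,M-1\}$. Let $Q_0$ and $Q_1$ be this field conditioned on $b(a)=0$ and on $b(a)=1$. The field itself is then $Q_{1/2}$. We have $Q_0(0)=2\pi(0)\ge1/(2\sqrt k)$, and the padding gives the rest of (iii).

Write $X^i_j$ for the summands of unit $i$. On the zero set of $V$,
\[
\sum_i\Big(\sum_{j=0}^{2k}X^i_j-4kM\,a_i\Big)=\sum_{i:\,a_i=1}v_i(a)=b(a).
\]
The left side is a linear form in $z$ with coefficients at most $5kM$ in absolute value. Adding $\ln\frac\lambda{1-\lambda}$ times this form to the potentials produces $Q_\lambda$. This proves (i).

\emph{Proof of (ii).} Condition on $a$ and all summands, and apply Lemma~\ref{l:mask}(ii) to each unit that meets $I$. The conditional law of $z_I$ depends only on a \emph{view}, which consists of:
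\begin{itemize}
\item at most $3k$ bits of $a$, including $a_i$ for each unit $i$ that meets $I$;
\item at most $2k$ of the $2k+1$ summands in each such unit.
\end{itemize}
It suffices to bound the Hellinger distance between the laws of the view under $Q_0$ and $Q_1$.

Consider a hybrid in which $a$ is drawn from $\pi(\cdot\mid b=1)$, but the summands are generated as if every $v_i$ were zero. By (\ref{e:indep}), the view has the same law in the hybrid as under $Q_0$. Given $a$, the hybrid differs from $Q_1$ only in the leader's unit, where the value $v$ of $v_i$ is $0$ instead of $1$.

The view misses some summand of that unit. If it misses $X_0$, its law does not depend on $v$. If it misses $X_j$ with $j\ge1$, then the remaining summands are a fixed function of $X_j-v$ and of the independent variables $X_l$ with $l\notin\{0,j\}$. The probabilities of $X_j$ are $M^{-2}$ times $1,2,\dots,M,\dots,2,1$. By convexity and data processing,
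\[
H_I^2(Q_0,Q_1)\le H^2(X_j,\,X_j-1)=\frac2{M^2}\sum_{l=1}^M\big(\sqrt l-\sqrt{l-1}\big)^2\le\frac{2(1+\ln M)}{M^2}\le\frac{2k}{M^2}.\qedhere
\]
\end{proof}

An \emph{$\eta$-probe} of $z$ is an observation produced as follows. Randomness independent of $z$ selects a set $I$ that contains the coordinates independently, with $\E|I|=\eta$. The observation is a function of this randomness and of $z_I$.

\begin{lemma}\label{l:probe}
Let $\eta,\tau\in[0,\frac12]$ and $\kappa=32k\tau^2/M^2$. The KL divergence between the laws of an $\eta$-probe under $Q_{(1+\tau)/2}$ and $Q_{(1-\tau)/2}$, in either order, is at most $\eta\kappa$.
\end{lemma}
\begin{proof}
Let $F_\lambda$ be the law of the probe under $Q_\lambda$. By union bounds, $\Pr(I\ne\emptyset)\le\eta$ and $\Pr(|I|>k)\le\eta^{k+1}\le\eta/M^2$. Lemma~\ref{l:core}(ii) gives $H^2(F_0,F_1)\le\eta(2k+2)/M^2\le4k\eta/M^2$. The two mixtures differ by $\tau(F_0-F_1)$ up to sign, and each is at least $(F_0+F_1)/4$ pointwise. Bounding KL by the $\chi^2$ divergence,
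\[
\KL\le4\tau^2\sum\frac{(F_0-F_1)^2}{F_0+F_1}\le8\tau^2H^2(F_0,F_1).\qedhere
\]
\end{proof}

Next we turn bits into labels and remove the hard constraints. A \emph{block code} assigns to each coordinate $j$ of $z$ a separate block of $N_j\le K$ labels and an offset $0\le g_j<N_j$. Independently in each block, it makes a uniformly random subset of $g_j+z_j$ labels relevant. The case $N_j=1$, $g_j=0$ simply copies the bit.

\begin{lemma}\label{l:soft}
Let $(V,h)$ be a constrained field on $r$ bits with $\|h\|_\infty\le\bar h$, and let $\zeta\in(0,1)$. Its image under a block code is within total variation $\zeta$ of a field $P_\theta$ with
\[
\|\theta\|_\infty\le\poly\big(r,\|V\|,\max\nolimits_jg_j\big)\cdot\big(\bar h+\ln(2K/\zeta)\big).
\]
For fixed $\bar h$, the pair potentials do not depend on $h$.
\end{lemma}
\begin{proof}
Let $\nu_j(y)$ be the number of relevant labels in block $j$, minus $g_j$. Put
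\[
V'(\nu)=V(\nu)+(2\|V\|+2)\sum_j\nu_j(\nu_j-1).
\]
Call $\nu\in\mathbb Z^r$ \emph{good} if it lies in $\{0,1\}^r$ and $V(\nu)=0$. Then $V'(\nu)=0$ for good $\nu$, and we claim $V'(\nu)\ge1$ otherwise. This is clear on the cube. Off the cube, let $s=\|\nu\|_\infty\ge1$. Some $\nu_j\notin\{0,1\}$ has $|\nu_j|=s$, so $\nu_j(\nu_j-1)\ge s^2/2$. Since $V(\nu)\ge-\|V\|s^2$, the claim follows.

Let $\varrho_j=(N_j-g_j)/(g_j+1)\in[1/K,K]$ and $\beta=2r\bar h+r\ln(K+1)+\ln(1/\zeta)$. Define
\[
P_\theta(y)\ \propto\ \exp\Big(h\cdot\nu-\sum_j\nu_j\ln\varrho_j-\beta V'(\nu)\Big),\qquad\nu=\nu(y).
\]
The exponent is quadratic in $y$, and its coefficients have the stated properties. Log-concavity of the binomial coefficients gives $\binom{N_j}{g_j+\nu_j}\le\binom{N_j}{g_j}\varrho_j^{\nu_j}$, with equality for $\nu_j\in\{0,1\}$. So, up to a common factor, the total weight of all $y$ with a given $\nu$ is at most $e^{h\cdot\nu-\beta V'(\nu)}$, with equality on the cube.

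Conditioned on $\nu$ being good, $P_\theta$ is therefore exactly the encoded field. The good vectors have total weight at least $e^{-r\bar h}$. For the other vectors, the proof of the claim gives $V'(\nu)\ge\max\{1,\|\nu\|_\infty\}$, so each has weight at most $e^{r\bar h-\beta}$. There are at most $(K+1)^r$ of them, so their probability is at most $\zeta$.
\end{proof}

We now define the hard label distributions. Fix $k\ge2$, a threshold $\vartheta\in[1/(4\sqrt k),1]$, and a constrained field $Q=(V,h)$ on $r$ bits with $Q(0)>0$. Let $N=150kS$ and suppose $K\ge S+rN$. Set aside $r$ blocks of $N$ \emph{hidden} labels, disjoint from $[S]$. Let $\Xi$ be the block encoding of $z\sim Q$ with all offsets zero, so that $|\Xi|=|z|$. The distribution $\cD(Q)$ takes
\[
Y=\{1\}\cup\Xi,\qquad Y=\{2\},\qquad Y=[S]
\]
with probabilities $p_1,p_2,p_3$. These probabilities, and an auxiliary function $\phi$, depend on the loss:
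\begin{center}
\begin{tabular}{l|c|c}
&$p_1:p_2:p_3$&$\phi(j)$\\\hline
0/1 loss&$1:\vartheta:0$&$\mathbf 1\{j=0\}$\\
F-measure&$1:2\vartheta:0$&$3/(3+j)$\\
average precision&$1:\vartheta:(1+\vartheta)$&$1/(1+j)$
\end{tabular}
\end{center}
Put $\varphi(Q)=\E_Q\,\phi(|z|)$. For a list $A$, let $\eta(A)$ be its number of hidden labels divided by $N$, so that $\eta(A)\le1/(150k)$.

We say that $A$ \emph{guesses high} if $A=\{1\}$ for the 0/1 loss, if $A=\{1,2\}$ for the F-measure, and if $A_1=1$ for average precision. Otherwise it \emph{guesses low}. A guess is \emph{wrong} if it is high and $\varphi(Q)<\vartheta$, or low and $\varphi(Q)>\vartheta$.

\begin{lemma}\label{l:env}
Let $\|h\|_\infty\le\bar h$ and $\zeta\in(0,1)$.
\begin{enumerate}
\item[i.] $\cD(Q)$ is within total variation $2\zeta$ of a field with potentials at most $\poly(r,\|V\|)\,(\bar h+\ln(kK/\zeta))$ in absolute value. For fixed $\bar h$, its pair potentials do not depend on $h$.
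\item[ii.] In the case $Y=\{1\}\cup\Xi$, the feedback to $A$ is an $\eta(A)$-probe of $z$.
\item[iii.] Suppose $\varphi(Q)\le\frac54\vartheta$. Under $\cD(Q)$, the one-step regret of $A$ is at least $\eta(A)$. If $A$ guesses wrong, its regret is also at least $|\varphi(Q)-\vartheta|/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On the bits $(y_1,y_2,z)$ use the penalty $V^{[1-y_2]}+(1-y_1)(1-y_2)$, and add $y_1y_2$ if $p_3=0$. If $y_1,y_2$ have potentials $h',h''$, the three cases have weights $e^{h'}/Q(0)$, $e^{h''}$ and, when allowed, $e^{h'+h''}$. Since $1\le1/Q(0)\le2^re^{r\bar h}$, the required ratios are obtained with $|h'|,|h''|=O(r+r\bar h+\ln k)$. For average precision with $S\ge3$, also impose $y_3=y_1y_2$. Now apply Lemma~\ref{l:soft}.

It remains to attach the other labels. Let $\beta'=\ln(K/\zeta)$. For average precision, add $-\beta'(y_j-y_{j-1})^2$ to the exponent for $4\le j\le S$. Give every label that should never be relevant the potential $-\beta'$. This leaves the law of the earlier labels unchanged, and the probability that some attached label misbehaves is at most $Ke^{-\beta'}=\zeta$.

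(ii) Choose one uniform label in each block, independently of $z$, and make it relevant when $z_j=1$. Let $I$ be the set of blocks whose chosen label lies in $A$. The feedback is a function of these choices and $z_I$. In particular, $A$ meets $\Xi$ with probability at most $\eta(A)$.

(iii) Write $\varphi=\varphi(Q)$ and $\eta=\eta(A)$. We compute expected scores. The event that $A$ meets $\Xi$ contributes at most $\eta$.

\emph{0/1 loss.} The sets $\{1\}$ and $\{2\}$ score $p_1\varphi$ and $p_1\vartheta$, where $p_1\ge\frac12$. Any other set scores at most $\eta\le p_1\vartheta-\eta$. Both claims follow.

\emph{F-measure.} Here $p_1\ge\frac13$. The set $\{2\}$ scores $2p_1\vartheta$, and $\{1,2\}$ scores $2p_1\vartheta+\frac23p_1(\varphi-\vartheta)$. Apart from the contribution $\eta$, the other sets satisfy these bounds:
\begin{itemize}
\item a set without label $2$ scores at most $p_1\varphi\le\frac54p_1\vartheta$;
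\item a proper superset of $\{2\}$ without label $1$ scores at most $\frac43p_1\vartheta$;
\item a proper superset of $\{1,2\}$ scores at most $p_1\vartheta+\frac23p_1\varphi\le\frac{11}6p_1\vartheta$.
\end{itemize}
Each is thus worse than $\{2\}$ by at least $p_1\vartheta/6-\eta\ge1/(72\sqrt k)-\eta\ge\eta$. Both claims follow.

\emph{Average precision.} Here $p_3=\frac12$ and $p_1\ge\frac14$. Let $j_1,j_2$ be the positions of labels $1$ and $2$ in $A$, taken to be infinite if absent. On $Y=[S]$ the score is at most $1-\eta N/S\le1-4\eta$. So the expected score is at most
\[
\tfrac12-\eta+p_1\big(\varphi/j_1+\vartheta/j_2\big).
\]
The lists $(1,2,3,\dots,S)$ and $(2,1,3,\dots,S)$ attain this bound with $\eta=0$. The regret of $A$ is therefore at least $\eta$, and a wrong guess adds at least $p_1|\varphi-\vartheta|/2$.
\end{proof}

In all three cases $\phi(0)=1$ and $\phi(j)\le3/j$. For the distributions of Lemma~\ref{l:core}, property (iii) of that lemma therefore gives
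\begin{equation}\label{e:phi}
Q_0(0)\le\varphi(Q_0)\le1.06\,Q_0(0),\qquad0\le\varphi(Q_1)\le0.06\,Q_0(0).
\end{equation}

We can now prove the theorems.

\begin{proof}[Proof of Theorem~\ref{t:upper}]
If $\gamma=1$ the bound is trivial. A list that is optimal under $P_{w,t}$ has regret at most $2\,\TV(P_{w,t},P_t)$ under $P_t$. In every round, each $C\in\cC$ is displayed with probability at least $\gamma/m$. Lemmas~\ref{l:stab} and~\ref{l:est} give
\[
\E\sum_t\sum_wq_t(w)\,\TV(P_{w,t},P_t)^4\le\frac{mR^2}4\cdot\frac m\gamma\,\cE .
\]
By H\"older's inequality, $\E R_T\le\gamma T+2\,T^{3/4}\big(m^2R^2\cE/(4\gamma)\big)^{1/4}$. Substitute the value of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $c_0$ be a constant to be fixed below. Put
\[
\rho=\frac R{L^{c_0}},\quad T_0=\Big\lfloor\frac Td\Big\rfloor,\quad
\tau=\frac14\min\Big\{1,\Big(\frac{\rho^2}{T_0}\Big)^{1/5}\Big\},\quad
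M=\Big\lceil\frac\rho\tau\Big\rceil,\quad k=\lceil4L\rceil,\quad\zeta=\frac1{10^5kT^2}.
\]
For $c\ge c_0$ we have $\rho\ge1$ and $2\le M\le8RT\le2^{k/2}$, so Lemma~\ref{l:core} applies. For large $c$ we also have $S+rN\le SL^c\le K$.

Let $\vartheta=\varphi(Q_{1/2})$ and $\cD_\pm=\cD(Q_{(1\pm\tau)/2})$. By (\ref{e:phi}), $\vartheta$ lies in the allowed range. The two values of $\varphi$ are $\vartheta\mp\frac\tau2(\varphi(Q_0)-\varphi(Q_1))$, and both are at most $\frac54\vartheta$. Each list therefore guesses wrong under exactly one of $\cD_+$ and $\cD_-$. By Lemma~\ref{l:env}(iii) and (\ref{e:phi}), a wrong guess costs at least $\tau/(40\sqrt k)$.

Use $d$ phases of $T_0$ rounds, with $x_t=e_j$ in phase $j$. Any leftover rounds use $e_d$ and can only add regret. Draw independent uniform signs $s_1,\dots,s_d$, and for now let the labels on $e_j$ have law $\cD_{s_j}$.

Fix a phase and condition on the history before it, which is independent of its sign. Let $\mathcal R_+$ and $\mathcal R_-$ be the expected regrets in this phase under the two signs. The probabilities $p_1,p_2,p_3$ do not depend on the sign. By convexity, Lemma~\ref{l:env}(ii) and Lemma~\ref{l:probe}, the feedback to a list $A$ has KL divergence at most $\kappa\,\eta(A)$. By the chain rule and Lemma~\ref{l:env}(iii), the divergence between the two transcripts of the phase is at most
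\[
\kappa\,\E_+\sum_t\eta(\hY_t)\le\kappa\,\mathcal R_+,\qquad\text{where}\quad
\kappa\le\frac{32k\tau^4}{\rho^2}\le\frac k{32\,\tau T_0}.
\]
If $\kappa\mathcal R_+>\frac12$, then $\mathcal R_+\ge16\tau T_0/k$. Otherwise Pinsker's inequality puts the transcripts within total variation $\frac12$. In each round the two probabilities of a wrong guess then sum to at least $\frac12$. In both cases $\mathcal R_++\mathcal R_-\ge\tau T_0/(80k)$. Summing over phases and using $dT_0\ge T/2$, some choice of signs has
\begin{equation}\label{e:ideal}
\E R_T\ge\frac{\tau T}{320k}.
\end{equation}

It remains to replace $\cD_\pm$ by fields. We have $M\ln\frac{1+\tau}{1-\tau}\le3\tau M\le6\rho$. By Lemmas~\ref{l:core}(i) and~\ref{l:env}(i), the distributions $\cD_\pm$ are within $2\zeta$ of fields $P_{\theta^\pm}$ that have the same pair potentials and satisfy $\|\theta^\pm\|_\infty\le\rho\,\poly(L)$. This polynomial does not depend on $c_0$, and $L\ge2$. We can therefore fix $c_0$ so that $\|\theta^\pm\|_\infty\le R$.

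Set $u_C=(\theta_C^{s_1},\dots,\theta_C^{s_d})$, which has norm at most $R\sqrt d$. The replacement moves the law of the transcript by at most $2T\zeta$ and each one-step regret by at most $4\zeta$. So it changes $\E R_T$ by at most $6T^2\zeta$. Since $\tau T\ge\frac14$, this is less than half of (\ref{e:ideal}). Finally, $\tau T\ge\frac14\min\{T,(d\rho^2)^{1/5}T^{4/5}\}$, which gives the theorem for large $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
Let $\Psi$ be a Boolean formula of size $k$ with $s\le2^k$ satisfying assignments. Repeat the construction of Lemma~\ref{l:core} with $M=2$ and two changes. First, set every $v_i$ to zero. Second, add to $\omega$ an assignment for $\Psi$. It must satisfy $\Psi$ when $i$ is the leader and $b(\alpha)=1$, and it must be all zero otherwise.

The weight of every $a$ with $b(a)=1$ is multiplied by $s$. So the constrained field is $Q_\lambda$ with $\lambda=s/(s+1)$, which is just $Q_0$ when $s=0$. If $s\ge1$, the hybrid in the proof of Lemma~\ref{l:core}(ii) coincides with $Q_1$. Hence $Q_\lambda$ and $Q_0$ always have identical marginals on any $k$ coordinates. Moreover, $Q_0$ needs no satisfying assignment. By Lemma~\ref{l:mask} it can be sampled in polynomial time, up to an exponentially small error.

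Take $\vartheta=0.9\,Q_0(0)$, where $Q_0(0)=2\pi(0)$ is explicit. The bounds (\ref{e:phi}) still hold. They give $Q_0(0)\le\varphi(Q_\lambda)\le\frac54\vartheta$ if $s=0$, and $\varphi(Q_\lambda)\le0.56\,Q_0(0)$ if $s\ge1$. Thus the right guess is high exactly when $\Psi$ is unsatisfiable, and a wrong guess costs at least $Q_0(0)/80$.

Choose $K=\poly(k)$ with $S+150krS\le K$. By Lemma~\ref{l:env}(i), $\cD(Q_\lambda)$ is within $2^{-k}$ of a field with $R=\poly(k)$. Choose $T=\poly(k)$ so that the assumed regret bound is at most $Q_0(0)T/1000$. On $\cD(Q_\lambda)$, the algorithm's guess in a uniformly random round is then wrong with probability at most $0.08+o(1)$.

By Lemma~\ref{l:env}(ii), the feedback to any list has laws under $\cD(Q_\lambda)$ and $\cD(Q_0)$ that are within total variation $\Pr(|I|>k)\le2^{-k}$. So the same error bound holds if we run the algorithm on $\cD(Q_0)$, which we can simulate. This puts SAT in BPP, and hence $\mathrm{NP}=\mathrm{RP}$.
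\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
Fix a round, let $p$ minimize (\ref{e:barrier}), and let $A^*$ be the Bayes optimal list. The derivative of (\ref{e:barrier}) towards the point mass at $A^*$ is nonnegative. There are at most $K^2-1$ singletons and pairs, so
\[
\E_p\,\bar\ell-\bar\ell(A^*)\le\sigma(K^2-1)-\sigma\sum_{C\subseteq A^*}1/p_C .
\]
Let $h_t=\E_{A\sim p}\sum_wq_t(w)H_A^2(P_{w,t},P_t)$, and let $e_C$ be the absolute error in the mean of $y_C$ under $\sum_wq_t(w)P_{w,t}$. For every list $A\supseteq C$ we have $e_C^2\le\sum_wq_t(w)H_A^2(P_{w,t},P_t)$, and therefore $e_C^2\le h_t/p_C$.

The error of $\bar\ell$, averaged over $p$, is thus at most $W\sqrt{h_t}\le\sigma+W^2h_t/(4\sigma)$. Its error at $A^*$ is at most
\[
W\max_{C\subseteq A^*}\sqrt{h_t/p_C}\le\sigma\sum_{C\subseteq A^*}1/p_C+\frac{W^2h_t}{4\sigma}.
\]
The one-step regret is at most $\sigma K^2+W^2h_t/(2\sigma)$. Sum over $t$ and use Lemma~\ref{l:est}.
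\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:missing}]
\emph{Upper bound.} Let $\hat\mu_C$ be the sample mean of $(1-\delta)^{-|C|}\,y_C\,\mathbf 1\{C\text{ is not erased}\}$. It is unbiased, with variance at most $1/((1-\delta)^2n)$. Let $\hat\theta\in[-R,R]^{\cC}$ minimize $\|\mu(\hat\theta)-\hat\mu\|_1$. By (\ref{e:stab}),
\[
\E\,\TV(P_{\hat\theta},P_\theta)^2\le R\,\E\|\hat\mu-\mu(\theta)\|_1\le\frac{mR}{(1-\delta)\sqrt n}.
\]

\emph{Lower bound.} Let $k=\lceil8L\rceil$ and $r=r(k)$. Let $N=2g+1$ be the least odd integer with $N\ge36r^2/\delta$. Encode each bit by a block of $N$ labels with offset $g$. We first show, in the spirit of \cite{ddf}, that the erased encoding is an $\eta$-probe with $\eta\le\frac12$.

Fix a block and a set of $e$ erased positions in it. When the bit is $0$, the number $j$ of erased ones is hypergeometric, with mean $eg/N$ and variance at most $e/4$. Since $\binom Ng=\binom N{g+1}$, the likelihood ratio of the visible pattern, bit $1$ against bit $0$, is $\binom e{j+1}/\binom ej=(e-j)/(j+1)$. The total variation between the two laws is therefore
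\[
\E\,\frac{(2j+1-e)_+}{j+1}\le\frac{2\,\E|2j+1-e|}{e+1}\le\frac{2(1+\sqrt e)}{e+1}\le\frac3{\sqrt{e+1}}.
\]
Average over $e\sim\mathrm{Bin}(N,\delta)$, using $\E\frac1{e+1}\le\frac1{\delta N}$. The two laws of an erased block are at distance $\eta_0\le3/\sqrt{\delta N}\le1/(2r)$. They share a component of mass $1-\eta_0$, so the block can be generated while reading its bit only with probability $\eta_0$. This is the required probe.

Now put
\[
q=\Big\lfloor\frac m{(rN)^2}\Big\rfloor,\qquad\rho=\frac R{L^{c_0}},\qquad
\tau=\frac1{10}\min\Big\{q^{-1/2},\Big(\frac{\rho^2}{kn}\Big)^{1/4}\Big\},\qquad M=\Big\lceil\frac\rho\tau\Big\rceil .
\]
For large $c$ we have $q\ge32$, $\rho\ge1$ and $2\le M\le2^{k/2}$. For $s\in\{\pm1\}^q$, let $P^s$ be the product of the encodings of $Q_{(1+s_i\tau)/2}$ on $q$ disjoint groups of $rN$ labels. By Lemma~\ref{l:probe}, the divergence between the data under any two sign vectors is at most $nq\kappa\le q/100$.

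The Varshamov--Gilbert lemma \cite{tsy} gives at least $2^{q/8}$ sign vectors at pairwise Hamming distance at least $q/8$. By Fano's inequality, any test among them errs with average probability at least
\[
1-\frac{q/100+\ln2}{(q/8)\ln2}\ge\frac12 .
\]
Since $Q_0$ and $Q_1$ have disjoint supports, the labels determine the secret bit of each group. For any two of our sign vectors, at least $q/8$ of these independent bits have opposite biases. As $\tau\sqrt q\le\frac1{10}$, a majority vote on these bits shows that $\TV(P^s,P^{s'})=\Omega(\tau\sqrt q)$. Every estimator therefore has worst-case error
\[
\Omega(\tau\sqrt q)=\Omega\big(\min\{1,\ \sqrt{q\rho}\,(kn)^{-1/4}\}\big).
\]

Finally, apply Lemma~\ref{l:soft} to each group, with $\zeta$ a small constant times $\tau/(nq)$. This moves the targets by at most $q\zeta$ and the law of the data by at most $nq\zeta$, so the bound is preserved. The graph is a union of $q$ cliques, with at most $q(rN)^2\le m$ potentials. As in the proof of Theorem~\ref{t:lower}, the potentials are at most $\rho\,\poly(L,1/\delta)\le R$ for a suitable $c_0=c_0(\delta)$. Since $q\ge m/\poly(L,1/\delta)$, the theorem follows.
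\end{proof}

\section{Conclusions}\label{s:concl}
A pairwise model of label dependence makes every bounded multilabel loss learnable from two slots. For the F-measure, the 0/1 loss and average precision, the best exponent attainable with polynomial constants is $4/5$. The cause is that partial observations can determine an Ising model only to the square root of their own accuracy, and this persists under a small rate of random erasures.

Several questions remain. We have not determined the power of $m$ in the minimax regret, and we have made no effort to reduce the logarithmic factors. The regime in which $S$ is a constant fraction of $K$ is not covered by Theorem~\ref{t:lower}. Our hard models use both attractive and repulsive interactions, and we do not know whether purely attractive ones admit the rate $T^{2/3}$ with polynomial constants.

\end{document}
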